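# Collaborative Relaying to a Summing Server with Correlated Link Failures: The Largest Gain of Nonlinear over Linear Relays Is π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative relaying, clients with unreliable uplinks forward combinations of their neighbors' updates to a parameter server (PS), which adds whatever arrives. Existing schemes use fixed nonnegative weights. We ask how small the aggregation error can be when the relays may compute arbitrary functions. We consider one round, updates in the unit ball of $\mathbb R^d$, the worst-case mean-square error, and any known joint law of the link failures. A relay is called linear if it applies real weights, which may depend on the set of clients it has heard. With $n\le d$ clients, linear relays are exactly optimal, and the optimal error is the value of a semidefinite program. For every $n$, nonlinear relays reduce the error by a factor of at most $1/\gamma_d$, where $1/\gamma_1=\pi/2$ and $1/\gamma_d=1+1/(2d)+O(d^{-2})$. For every $d$, we construct networks with correlated failures that approach this factor. When distinct links are independent, we describe near-optimal weights, and we compute such weights in polynomial time if the probabilities of the uplinks and of the intermittent client links are bounded away from 0 and 1. As a by-product, the worst-case gap between semilinear and unrestricted mean estimators in the model of Chen, Valiant and Valiant is exactly $\pi/2$.

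## I. Introduction

Federated learning trains a model by repeatedly adding local updates at a parameter server (PS) [1]. On wireless links, and on millimeter wave links in particular, blockages remove some updates from this sum. Yemini, Saha, Ozfatura, Gündüz and Goldsmith [2] proposed collaborative relaying (ColRel) as a remedy. Each client transmits a weighted combination of the updates it has heard, and the PS adds the transmissions that reach it. The PS needs no client identities, so the sum can be formed over the air. Link failures enter the convergence bound of [2] through a single variance $S$, which is then minimized over the weights.

That minimization covers a restricted class of relays. They are linear, their weights are nonnegative, and their weights do not adapt to which packets arrived. The analysis also assumes that distinct links fail independently, although one obstacle can block many links. This paper removes these restrictions and keeps the architecture: one exchange between clients, one uplink transmission, and a PS that adds.

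The restrictions turn out to have very different costs. Simple examples show that requiring nonnegative or fixed weights can cost an unbounded factor. Linearity costs nothing when the model has at least as many parameters as there are clients. Otherwise its worst-case cost is a Grothendieck constant.

*Related works.* ColRel has been studied for mean estimation [3] and under privacy constraints [4], [5]. These works give upper bounds for fixed weights. In approximate gradient coding, lower bounds and optimized linear codes are known for independent stragglers [6], [7]. There the designer chooses which worker holds which data, whereas here the channel does.

The closest result we know is due to Chen, Valiant and Valiant [8]; see also [9]. They estimate a mean of bounded scalars from a random subset with a known law, which corresponds to $d=1$ and a single relay. They use the semidefinite relaxation that appears below to come within $\pi/2$ of the best *semilinear* estimator, meaning one that is linear in the observed values. They leave open how much better an unrestricted estimator can be, and we are not aware of an earlier constant bound on that gap. In team decision theory, linear rules are optimal for Gaussian inputs [10] and for worst-case inputs under a single quadratic constraint [11]. Our problem has one constraint per client, and there linear rules can be suboptimal.

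Our proofs borrow several ideas. The constant $\gamma_d$ is that of the positive semidefinite Grothendieck inequality [12]–[14], which bounds one fixed quadratic form. Our lower bound uses the random rounding and the degree-one projection from that literature, but applies the projection to the relay functions themselves. Our examples combine thresholding, as in sparse estimation [15], with the $2/\pi$ bound for Boolean functions with small Fourier coefficients [16]. That bound also underlies the hardness result of [17].

### A. Main Contributions

- For every joint law of the links, one semidefinite program determines the least worst-case error of all relaying schemes within a factor $1/\gamma_d$. It determines this error exactly when $d\ge n$ (Theorem 1).
- In the link model of [2], the value of this program is approached by relays that impute missing updates by regression and then apply weights (Theorem 2). It can be approached in polynomial time when the probabilities of the uplinks and of the intermittent client links are bounded away from 0 and 1 (Theorem 3).
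- The factor $1/\gamma_d$ is best possible for every $d$. It suffices to correlate only the uplinks, or only the client links (Theorem 4).
- The corresponding gap in the model of [8] is exactly $\pi/2$ (Corollary 1).

The results concern a single round. They do not cover a PS that decodes the received sum nonlinearly.

### B. Paper Organization

Section II gives the model, and Section III states the lower bound. Section IV optimizes the weights. Section V constructs the extremal networks, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model for General Collaborative Relaying

There are $n$ clients. Client $i$ holds an update $x_i\in\mathbb R^d$ with Euclidean norm $\|x_i\|\le1$, and the PS wants $\sum_i x_i$.

### A. Communication Model

Let $\tau_j\in\{0,1\}$ indicate that the uplink of client $j$ works. Let $\tau_{ij}\in\{0,1\}$ indicate that client $j$ hears client $i$, with $\tau_{jj}=1$. Write

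$$p_j=\mathbb E\tau_j,\qquad p_{ij}=\mathbb E\tau_{ij},\qquad \mathcal N_j=\{i:\tau_{ij}=1\}.$$

A *network* is a joint law of all these indicators. It is known to the designer and does not depend on the updates. We assume that every client $i$ has some $j$ with $\mathbb P(\tau_j\tau_{ij}=1)>0$.

In the *independent-link model*, the variables $\tau_j$ and the pairs $(\tau_{ij},\tau_{ji})$, $i<j$, are mutually independent. The two directions of one link may be correlated. This is the model of [2], with its independence assumption read as mutual independence.

### B. Relaying of Local Updates

In a *scheme* $F$, client $j$ transmits

$$y_j=F_j\big(\mathcal N_j,(x_i)_{i\in\mathcal N_j},\xi\big)\in\mathbb R^d .$$

Here $\xi$ is a shared random seed, independent of the links and the updates. The maps $F_j$ are arbitrary measurable functions with finite transmit power, that is, $\sup_x\mathbb E\|y_j\|^2<\infty$.

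A scheme is *linear* if $y_j=\sum_{i\in\mathcal N_j}\alpha_{ji}(\mathcal N_j)x_i$ with real weights. We regard $\alpha_j(A)$ as a vector in $\mathbb R^n$ supported on $A$. ColRel is the case in which $\alpha_{ji}(A)$ is a nonnegative constant for all $A\ni i$.

### C. PS Aggregation

The PS obtains $Y=\sum_j\tau_jy_j$. The error of the scheme is

$$\mathcal E(F)=\sup_{\|x_1\|,\dots,\|x_n\|\le1}\mathbb E\Big\|Y-\sum_ix_i\Big\|^2 .$$

The scheme is *unbiased* if $\mathbb EY=\sum_ix_i$ for all updates. Let $V_d$ be the infimum of $\mathcal E$ over unbiased schemes, and let $V_d^{\rm lin}$ be the infimum over unbiased linear schemes.

## III. Linear Relaying and the Minimax Error

### A. The Error of Linear Relaying

A linear scheme delivers $Y=\sum_iW_ix_i$, where $W=\sum_j\tau_j\alpha_j(\mathcal N_j)$. It is unbiased if and only if $\mathbb EW=\mathbf 1$. Let $\mathcal C$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal. Define

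$$K(\alpha)=\mathbb E(W-\mathbf 1)(W-\mathbf 1)^\top,\qquad Q(\alpha)=\max_{\Sigma\in\mathcal C}\langle K(\alpha),\Sigma\rangle,\qquad Q^\star=\min_{\alpha:\ \mathbb EW=\mathbf 1}Q(\alpha).$$

The minimum exists because the feasible $W$ form a nonempty finite-dimensional affine space, on which $Q\ge\mathbb E\|W-\mathbf 1\|^2$. By duality,

$$Q^\star=\min\Big\{\sum_i\nu_i:\ K(\alpha)\preceq\operatorname{diag}(\nu),\ \mathbb EW=\mathbf 1\Big\}.$$

Taking a Schur complement turns this into a semidefinite program, whose size may be exponential in $n$.

The error at given updates is $\langle K(\alpha),G\rangle$, where $G$ is their Gram matrix. Adding a nonnegative diagonal matrix moves $G$ into $\mathcal C$. Hence

$$\mathcal E(\alpha)\le Q(\alpha).\tag{1}$$

For unbiased ColRel weights under the assumptions of [2], the entries of $K$ are nonnegative and sum to $S$ [2, Appendix C]. In that case $\mathcal E=Q=S$.

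**Remark:** The same argument applies to random updates that are independent of the links. It bounds their error by $Q(\alpha)\max_i\mathbb E\|x_i\|^2$. Thus $Q^\star$ can replace $S$ in [2, Lemma 6], the step at which link failures enter the convergence analysis.

Two elementary examples show why we allow signed, link-dependent weights.

*Signs.* Let three clients hear each other permanently, and let the uplink state be uniform on $(1,1,1)$, $(1,0,0)$ and $(0,0,1)$. Transmitting $\sum_ix_i$ with signs $+,-,+$ gives zero error. These are the only weights with zero error.

*Link dependence.* Let $n=2$, $p_2=1$, $p_1=p_{12}=1-\delta$ and $\tau_{12}=\tau_{21}$, with $\tau_1$ independent of $\tau_{12}$. Fixed unbiased weights have $\operatorname{Var}W_1\ge\delta/(2(1-\delta))$. Now let client 2 send the sum of what it hears, and let client 1 send $x_1/(1-\delta)$ only when their link is down. This scheme is unbiased and has error $\delta^2/(1-\delta)$.

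### B. A Lower Bound for All Schemes

We first record a minimax statement for linear schemes.

**Lemma 1.** For every $\varepsilon\in(0,1)$ there are a positive definite $\Sigma\in\mathcal C$ and unbiased weights $\alpha^\varepsilon$ such that $\alpha^\varepsilon$ minimizes $\langle K(\alpha),\Sigma\rangle$ over unbiased weights, and

$$(1-\varepsilon)Q(\alpha^\varepsilon)\le\langle K(\alpha^\varepsilon),\Sigma\rangle\le Q^\star .$$

*Proof.* Let $\mathcal C_\varepsilon=(1-\varepsilon)\mathcal C+\varepsilon I$, a compact convex subset of $\mathcal C$. The function $\mathbb E(W-\mathbf 1)^\top\Sigma(W-\mathbf 1)$ is linear in $\Sigma\in\mathcal C_\varepsilon$. It is convex in $W$ and at least $\varepsilon\mathbb E\|W-\mathbf 1\|^2$. By the minimax theorem it has a saddle point $(\alpha^\varepsilon,\Sigma)$. The saddle value is at most $Q^\star$ because $\mathcal C_\varepsilon\subseteq\mathcal C$. It also equals $(1-\varepsilon)Q(\alpha^\varepsilon)+\varepsilon\operatorname{tr}K(\alpha^\varepsilon)$. ∎

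For a standard Gaussian vector $g_k\in\mathbb R^k$, let

$$\gamma_k=\frac{(\mathbb E\|g_k\|)^2}{k}=\frac2k\left(\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}\right)^2 .$$

Then $2/\pi=\gamma_1\le\gamma_k<1$, and $\gamma_k=1-1/(2k)+O(k^{-2})$.

**Theorem 1 (Minimax error).** For every network and every $d$,

$$\frac{\gamma_{\min\{d,n\}}}{\gamma_n}\,Q^\star\ \le\ V_d\ \le\ V_d^{\rm lin}\ \le\ Q^\star .$$

In particular, $V_d^{\rm lin}\le V_d/\gamma_d$, and $V_d=V_d^{\rm lin}=Q^\star$ when $d\ge n$. The same statements hold if unbiasedness is dropped from the definitions of all three quantities.

Appendix A contains the proof. It converts any scheme, however nonlinear, into a linear scheme in which each relay uses only the updates it has heard.

## IV. Optimizing the Weights $\alpha_j(A)$

This section assumes the independent-link model. A relay may see exponentially many sets $A$, but near-optimal weights have a short description.

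Equip the weights with the inner product $\langle\alpha,\alpha'\rangle=\sum_jp_j\,\mathbb E\,\alpha_j(\mathcal N_j)^\top\alpha'_j(\mathcal N_j)$, ignoring weights that are used with probability zero. Define the Lagrangian

$$L(\alpha,\Sigma,\lambda)=\langle K(\alpha),\Sigma\rangle+\lambda^\top(\mathbb EW-\mathbf 1).$$

For $l\ne j$ and $z\in\{0,1\}$, put

$$\mu_{lj}(z)=p_l\,\mathbb E[\alpha_l(\mathcal N_l)\mid\tau_{lj}=z],$$

using the unconditional mean if the condition has probability zero. Let $M_j$ be the matrix whose $j$th column is $\sum_{l\ne j}\mu_{lj}(0)$ and whose $l$th column, for $l\neq j$, is $\mu_{lj}(1)-\mu_{lj}(0)$. We write $\mathbf 1_A$ for the indicator vector of $A$, and $[v]_A$ for the restriction of $v$ to $A$.

**Lemma 2.** The gradient of $L$ with respect to $\alpha$ is

$$(\nabla L)_j(A)=2\big[\Sigma\alpha_j(A)-B_j\mathbf 1_A\big]_A,\qquad B_j=\big(\Sigma\mathbf 1-\tfrac12\lambda\big)e_j^\top-\Sigma M_j .\tag{2}$$

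*Proof.* Differentiation gives

$$(\nabla L)_j(A)=\big[\,2\Sigma\big(\mathbb E[W\mid\tau_j=1,\mathcal N_j=A]-\mathbf 1\big)+\lambda\,\big]_A .$$

For $l\ne j$, the only independent block that affects both $(\tau_l,\mathcal N_l)$ and $(\tau_j,\mathcal N_j)$ is $(\tau_{jl},\tau_{lj})$. The conditional mean of $W$ is therefore

$$\alpha_j(A)+\sum_{l\ne j}\mu_{lj}\big(\mathbb 1\{l\in A\}\big)=\alpha_j(A)+M_j\mathbf 1_A .$$

Since $j\in A$, we have $e_j^\top\mathbf 1_A=1$, and (2) follows. ∎

**Theorem 2 (Form of the weights).** In the independent-link model, for every $\varepsilon\in(0,1)$ there are a positive definite $\Sigma\in\mathcal C$ and $n\times n$ matrices $B_1,\dots,B_n$ such that the weights

$$[\alpha_j(A)]_A=\Sigma_{AA}^{-1}[B_j\mathbf 1_A]_A\tag{3}$$

are unbiased and satisfy $Q(\alpha)\le Q^\star/(1-\varepsilon)$. If the two directions of every link are independent, $B_j\mathbf 1_A$ can be taken to be the same for all $A\ni j$.

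*Proof.* Take $(\alpha^\varepsilon,\Sigma)$ from Lemma 1. The weights $\alpha^\varepsilon$ minimize a convex quadratic under linear constraints, so $\nabla L=0$ for some multiplier $\lambda$. Now (2) gives (3). With independent directions, $\mu_{lj}(0)=\mu_{lj}(1)$, so only the $j$th column of $B_j$ can be nonzero. ∎

Rule (3) has a simple interpretation. The relay first imputes every update by the regression $\hat x_k=\sum_{i\in A}(\Sigma_{kA}\Sigma_{AA}^{-1})_i\,x_i$. It then combines the $\hat x_k$ with the weights $\Sigma^{-1}B_j\mathbf 1_A$. Without reciprocity, this is fixed-weight relaying of imputed updates. Reciprocity adds one correction to the weights for each working link.

*Computational complexity.* The gradient (2) can be estimated by sampling, which avoids listing the sets $A$.

**Theorem 3 (Computing the weights).** Consider the independent-link model with all $p_j\in[q,1-q]$ and all $p_{ij}\in\{0,1\}\cup[q,1-q]$, where $q>0$. Let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that outputs an unbiased linear scheme with randomized weights whose error, with probability at least $1-\delta$, is at most $Q^\star+\varepsilon$. Both the algorithm and each client's evaluation of its weights take a number of arithmetic operations polynomial in $n$, $1/q$, $1/\varepsilon$ and $\log(1/\delta)$.

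Appendix B contains the proof. By Theorem 1, when $d\ge n$ this error is within $\varepsilon$ of the least error of any unbiased scheme.

## V. Networks with the Largest Nonlinear Gain

**Theorem 4 (Tightness).** Let $d\ge1$ and $\delta>0$. There is a network in which all linear schemes have positive error, and some unbiased scheme has at most $\gamma_d+\delta$ times the error of every linear scheme, biased or not. The network can be chosen with deterministic uplinks, or with deterministic client links. Consequently, over networks with $V_d>0$,

$$\sup\frac{V_d^{\rm lin}}{V_d}=\frac1{\gamma_d}.$$

We describe the networks and the scheme here, and analyze them in Appendix C.

*Setup.* Let $m$ be large, $N=2^m$ and $s=\lceil\sqrt m\rceil$. There are $N$ *source* clients, indexed by $u\in\{\pm1\}^m$. The channel independently and uniformly draws a coordinate $a\in[m]$, a sign $b$, and a list $T=(u^1,\dots,u^s)$ of sources. Put $H=\{u:u_a=b\}$. All client links below are reciprocal, and links that are not mentioned are absent.

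**Network 1 (deterministic uplinks).** One further client, the *gateway*, has a permanent uplink. It hears exactly the sources in $H\cup T$.

**Network 2 (deterministic client links).** There is one *helper* client for each possible triple $(a,b,T)$. It permanently hears the sources in its list, and its uplink works exactly when its triple is drawn. The uplink of source $u$ works exactly when $u\in H$. A gateway with a permanent uplink hears all helpers and no source.

*The nonlinear scheme.* Let $\rho=m^{-1/16}$, and define

$$c_k=\frac1N\sum_uu_kx_u,\qquad \tilde c_k=\frac1s\sum_{t=1}^su^t_kx_{u^t},\qquad \theta(z)=z\,\mathbb 1\{\|z\|>2\rho\}.$$

The scheme delivers

$$Y=2\sum_{u\in H}x_u-Nb\,\theta(\tilde c_a)+\sum_{i\text{ not a source}}x_i .\tag{4}$$

In Network 2, the three terms are sent by the sources, the active helper and the gateway, respectively. In Network 1, the gateway uses the seed to draw a triple from its conditional law given the set of sources it heard. It evaluates (4) for that triple, which has the same law as the original one.

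The first term of (4) misses the sum of the source updates by $Nbc_a$. The sample $T$ is too small to correct this linearly, because such a correction adds noise for every $a$. It is large enough to detect the few $a$ for which $c_a$ is large.

**Corollary 1.** Let $(A,A')$ be a random pair of subsets of $[n]$ with a known law and $A'\ne\emptyset$. An estimator sees $A$, $A'$ and $(x_i)_{i\in A}$, and estimates the mean of $x$ over $A'$. Its risk is the largest mean-square error over $x\in[-1,1]^n$. The least risk of a semilinear estimator is at most $\pi/2$ times the least risk of any estimator. No smaller constant holds for all $n$ and all laws.

*Proof.* Estimators may be clipped to $[-1,1]$. Apply the proofs of Lemma 1 and Theorem 1 with $d=1$, one relay and no unbiasedness constraint. Index the weights by $(A,A')$, and replace the target vector $\mathbf 1$ by $\mathbf 1_{A'}/|A'|$. Nothing else changes, because identity (5) in Appendix A holds separately in each state.

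For tightness, take Network 1, let $A=H\cup T$, and let $A'$ be the set of all sources. Averaging over the seed makes the nonlinear estimator deterministic without increasing its risk. ∎

## VI. Conclusion

For one round with a summing PS, the least worst-case error of collaborative relaying is $Q^\star$ whenever $d\ge n$. In that regime, all of the possible improvement over ColRel is obtained by allowing signed weights that depend on the received set. In lower dimension, nonlinear relays can gain a further factor arbitrarily close to $1/\gamma_d$, and no more.

The extremal networks are large and have correlated failures. For the independent-link model with $d<n$, Theorem 1 applies, but we have not determined the exact worst-case gain.

## Appendix A

Theorem 1 rests on the following lemma.

**Lemma 3.** Let $d\le n$, and let $\Sigma\in\mathcal C$ be positive definite. For every scheme $F$ there are linear weights $\alpha$, unbiased if $F$ is, such that

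$$\mathcal E(F)\ge\frac{\gamma_d}{\gamma_n}\langle K(\alpha),\Sigma\rangle .$$

*Proof.* Choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with Gram matrix $\Sigma$. Let $O$ consist of the first $d$ rows of a uniformly random $n\times n$ orthogonal matrix, independent of the links and of $\xi$. Use the updates

$$x_i=Ov_i/\|Ov_i\| .$$

For a square-integrable function $h(O,\xi)\in\mathbb R^d$, define $\mathcal Lh=\mathbb E[O^\top h]\in\mathbb R^n$. This linear map has three properties.

(a) *It satisfies $\|\mathcal Lh\|^2\le\frac dn\,\mathbb E\|h\|^2$.* For a unit vector $v$, we have $\langle v,\mathcal Lh\rangle=\mathbb E\langle Ov,h\rangle$ and $\mathbb E\|Ov\|^2=d/n$. Apply the Cauchy–Schwarz inequality.

(b) *If $h$ depends on $O$ only through $(Ov_i)_{i\in A}$, then $\mathcal Lh\in\operatorname{span}\{v_i:i\in A\}$.* Let $U$ be the reflection that fixes this span and negates its orthogonal complement. Then $OU$ has the law of $O$, and $h(OU,\xi)=h(O,\xi)$. Hence $\mathcal Lh=\mathbb E[(OU)^\top h]=U\mathcal Lh$.

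(c) *We have $\mathcal Lx_i=\kappa v_i$, where $\kappa>0$ and $\kappa^2=d\gamma_d/(n\gamma_n)$.* By (b), $\mathcal Lx_i$ is a multiple of $v_i$, with coefficient $\mathbb E\langle Ov_i,x_i\rangle=\mathbb E\|Ov_i\|$. The vector $Ov_i$ is distributed as the first $d$ coordinates of a uniform unit vector. The norm and direction of $g_n$ are independent, so this coefficient is $\mathbb E\|g_d\|/\mathbb E\|g_n\|$.

For each $j$ and each $A$ with $\mathbb P(\mathcal N_j=A)>0$, property (b) lets us define weights by

$$\mathcal L\big[F_j(A,(x_i)_{i\in A},\xi)\big]=\kappa\sum_{i\in A}\alpha_{ji}(A)\,v_i .$$

Fix a link state of positive probability. By linearity of $\mathcal L$ and (c),

$$\mathcal L\Big[Y-\sum_ix_i\Big]=\kappa\sum_i(W_i-1)v_i .\tag{5}$$

The squared norm of the right side is $\kappa^2(W-\mathbf 1)^\top\Sigma(W-\mathbf 1)$. Applying (a) and averaging over link states gives

$$\kappa^2\langle K(\alpha),\Sigma\rangle\le\frac dn\,\mathbb E\Big\|Y-\sum_ix_i\Big\|^2\le\frac dn\,\mathcal E(F),$$

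which is the stated inequality.

If $F$ is unbiased, the left side of (5) averages to zero over link states. The $v_i$ are linearly independent, so $\mathbb EW=\mathbf 1$. ∎

*Proof of Theorem 1.* The upper bounds follow from the definitions and (1).

If $d>n$, restrict the updates to an $n$-dimensional subspace and project the transmissions onto it. This preserves unbiasedness and does not increase the error. We may therefore assume $d\le n$.

Let $F$ be unbiased, and take $(\alpha^\varepsilon,\Sigma)$ from Lemma 1. With $\alpha$ from Lemma 3,

$$\frac{\gamma_n}{\gamma_d}\,\mathcal E(F)\ge\langle K(\alpha),\Sigma\rangle\ge\langle K(\alpha^\varepsilon),\Sigma\rangle\ge(1-\varepsilon)Q^\star .$$

Let $\varepsilon\to0$. Without the unbiasedness constraint, Lemma 1 and this argument apply unchanged to the space of all weights. ∎

## Appendix B

*Proof of Theorem 3.* "Polynomial" refers to the parameters in the theorem.

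**A bound on the optimum.** Let $\alpha^\star$ attain $Q^\star$. The scheme in which client $i$ sends $x_i/p_i$ shows that $Q^\star\le n/q$. Conditioning on the client links gives

$$Q^\star\ge\operatorname{tr}K(\alpha^\star)\ge\sum_jp_j(1-p_j)\,\mathbb E\|\alpha^\star_j(\mathcal N_j)\|^2\ge q\|\alpha^\star\|^2 .$$

Hence $\|\alpha^\star\|\le R:=\sqrt n/q$. Put $\Lambda=32n^2/(q^2\varepsilon)$ and

$$J(\alpha)=Q(\alpha)+\Lambda\|\mathbb EW-\mathbf 1\|_1=\max_{\Sigma\in\mathcal C,\ \|\lambda\|_\infty\le\Lambda}L(\alpha,\Sigma,\lambda).$$

By Cauchy–Schwarz, $\|\mu_{lj}(z)\|\le\|\alpha\|/\sqrt q$. So whenever $\|\alpha\|\le2R$, the entries of $B_j$ in (2) are bounded in absolute value by $\beta=n+\Lambda+2n^2R/\sqrt q$. Set

$$C=4nR+2n^2\beta,\qquad \eta=\frac{\varepsilon}{8C^2},\qquad t_{\max}=\Big\lceil\frac{64C^2R^2}{\varepsilon^2}\Big\rceil .$$

**The iteration.** Start from $\alpha^0=0$. At step $t\le t_{\max}$, do the following.

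1. Estimate $K(\alpha^t)$, $\mathbb EW$ and all $\mu_{lj}(z)$ from fresh samples of the link state.
2. Use the estimates to choose a feasible pair $(\Sigma_t,\lambda_t)$ that nearly maximizes $L(\alpha^t,\cdot,\cdot)$. This requires one $n\times n$ semidefinite program.
3. Form estimates $\hat B_{j,t}$ of the matrices in (2), and truncate their entries to $[-\beta,\beta]$.
4. Set $\alpha^{t+1}=\alpha^t-\eta\Delta^t$, where $\Delta^t_j(A)=2[\Sigma_t\alpha^t_j(A)-\hat B_{j,t}\mathbf 1_A]_A$.

Only the matrices $\Sigma_t$ and $\hat B_{j,t}$ are stored. For a given $A$, the vector $\alpha_j^t(A)$ is evaluated by running the recursion in step 4.

Since $\eta\le1/n$, the matrix $I-2\eta(\Sigma_t)_{AA}$ has norm at most 1. Thus $\|\alpha^t_j(A)\|\le2t\eta n^{3/2}\beta$ for every $A$, and all sampled quantities are polynomially bounded. By Hoeffding's inequality and a union bound, polynomially many samples give any prescribed inverse-polynomial accuracy at all steps, with probability at least $1-\delta$. We work on this event.

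**Progress.** Suppose $\|\alpha^t\|\le2R$. Then $\|\Delta^t\|\le C$, and truncation does not increase the error of $\hat B_{j,t}$. The function $L(\cdot,\Sigma_t,\lambda_t)$ is convex and is at most $Q^\star$ at $\alpha^\star$. For a sufficiently small inverse-polynomial accuracy, it follows that

$$\langle \Delta^t,\alpha^t-\alpha^\star\rangle\ge J(\alpha^t)-Q^\star-\varepsilon/8 .$$

If also $J(\alpha^t)>Q^\star+\varepsilon/4$, then

$$\|\alpha^{t+1}-\alpha^\star\|^2\le\|\alpha^t-\alpha^\star\|^2-\frac{\eta\varepsilon}4+\eta^2C^2=\|\alpha^t-\alpha^\star\|^2-\frac{\varepsilon^2}{64C^2}.$$

The initial distance is at most $R$. So $\|\alpha^t\|\le2R$ holds until an iterate has $J\le Q^\star+\varepsilon/4$, and such an iterate occurs by step $t_{\max}$. Let $\alpha$ be the iterate with the smallest estimated $J$. Then

$$J(\alpha)\le Q^\star+\varepsilon/2\le2n/q,\qquad \|\mathbb EW-\mathbf 1\|_1\le 2n/(q\Lambda).$$

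**Removing the bias.** In each round, client $i$ simulates polynomially many fresh link states. From them it forms an unbiased estimate $\hat w_i$ of $\mathbb EW_i$ with standard deviation at most $2/(q\Lambda)$. It adds $(1-\hat w_i)/p_i$ to the weight of its own update. The resulting scheme is exactly unbiased.

By Minkowski's inequality, the term added to $Y$ has root mean square at most

$$q^{-1/2}\cdot\frac{4n}{q\Lambda}=\frac{\varepsilon\sqrt q}{8n}.$$

The error is therefore at most

$$\Big(\sqrt{Q(\alpha)}+\frac{\varepsilon\sqrt q}{8n}\Big)^2\le Q^\star+\frac\varepsilon2+\frac{\sqrt2\,\varepsilon}{4}+\frac\varepsilon{64}\le Q^\star+\varepsilon .\qquad∎$$

## Appendix C

We first prove a vector form of the $2/\pi$ bound of [16]. The coefficients $c_k$ are those of Section V. By Bessel's inequality, $\sum_k\|c_k\|^2\le1$.

**Lemma 4.** For every $d$ and $\delta>0$ there is $r>0$ such that, for all $m$ and all updates in the unit ball,

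$$\sum_{k:\ \|c_k\|\le r}\|c_k\|^2\le\gamma_d+\delta .$$

*Proof.* Let $w$ be the left side. For uniform $u$, put $Z=\sum_{k:\|c_k\|\le r}u_kc_k$. Then

$$\mathbb E\|Z\|^2=w=\mathbb E\langle x_u,Z\rangle\le\mathbb E\|Z\| .\tag{6}$$

Suppose the lemma fails along a sequence with $r\to0$. Pass to a subsequence on which the covariance of $Z$ converges. Its limit has eigenvalues $\lambda_1,\dots,\lambda_d$ with sum $w_\infty\ge\gamma_d+\delta$.

The summands of $Z$ are independent and have norm at most $r$. By the Lindeberg central limit theorem, $Z$ converges in law to a centered Gaussian vector with the limiting covariance. Second moments are bounded, so $\mathbb E\|Z\|$ converges too. Thus (6) gives

$$w_\infty\le\mathbb E\Big(\sum_{l=1}^d\lambda_l\zeta_l^2\Big)^{1/2},$$

where the $\zeta_l$ are independent standard Gaussians. The right side is concave and symmetric in $(\lambda_l)$, so it is largest when all $\lambda_l=w_\infty/d$. Hence $w_\infty\le\sqrt{\gamma_dw_\infty}$, that is, $w_\infty\le\gamma_d$. This is a contradiction. ∎

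*Proof of Theorem 4.* Fix $d$ and let $m\to\infty$. The argument covers both networks.

**The nonlinear scheme.** We have $2\sum_{u\in H}x_u=\sum_u(1+bu_a)x_u$. So (4) gives

$$Y-\sum_ix_i=Nb\,\big(c_a-\theta(\tilde c_a)\big).$$

The sign $b$ is independent of $(a,T)$, so the scheme is unbiased. Its mean-square error is

$$\frac{N^2}{m}\sum_{k=1}^m\mathbb E\|c_k-\theta(\tilde c_k)\|^2 .\tag{7}$$

By Hoeffding's inequality in each coordinate,

$$\mathbb P\big(\|\tilde c_k-c_k\|>\rho^2\big)\le2d\,e^{-s\rho^4/(2d)}\le2d\,e^{-m^{1/4}/(2d)} .$$

Each squared norm in (7) is at most 4. These events therefore contribute $o(1)$ to the sum, uniformly in the updates.

Now suppose $\|\tilde c_k-c_k\|\le\rho^2$. There are two cases.

- If $\|c_k\|>3\rho$, then $\theta(\tilde c_k)=\tilde c_k$, and the squared error is at most $\rho^4$. There are at most $1/(9\rho^2)$ such $k$, so together they contribute at most $\rho^2$.
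- If $\|c_k\|\le3\rho$, the error is at most $\|c_k\|$. This is clear when $\theta(\tilde c_k)=0$. Otherwise $\|c_k\|\ge2\rho-\rho^2\ge\rho^2$, while the error is at most $\rho^2$.

Since $\rho\to0$, Lemma 4 bounds the second contribution by $\gamma_d+o(1)$. Hence

$$\mathcal E(F)\le(\gamma_d+o(1))\,N^2/m .\tag{8}$$

**Linear schemes.** Take any linear scheme, biased or not, with error $\mathcal E$. Put $D_u=W_u-1$ for each source $u$. In both networks, a source outside $H\cup T$ has no route to the PS, so $D_u=-1$ for such a source. Define

$$Z_0=\sum_uD_u,\qquad Z_1=b\sum_uu_aD_u,\qquad Z_2=\sum_{u\in T\setminus H}D_u,$$

where $T$ is treated as a set.

We test the scheme on source updates that are scalar multiples of one unit vector, with all other updates zero.

- The input $x_u=1$ gives $\mathbb EZ_0^2\le\mathcal E$.
- The $m$ inputs $x_u=u_k$ give $\mathbb EZ_1^2\le\sum_k\mathbb E\big(\sum_uu_kD_u\big)^2\le m\mathcal E$.
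- Independent random signs give $\mathbb E\sum_uD_u^2\le\mathcal E$. By Cauchy–Schwarz, $\mathbb EZ_2^2\le s\mathcal E$.

In every state, $Z_0-Z_1=2\sum_{u\notin H}D_u$. Therefore

$$Z_1-Z_0+2Z_2=2\,\big|\{\pm1\}^m\setminus(H\cup T)\big|\ge N-2s .$$

Minkowski's inequality now yields

$$\mathcal E\ge\frac{(N-2s)^2}{(\sqrt m+1+2\sqrt s)^2}=(1-o(1))\,\frac{N^2}{m}.\tag{9}$$

Comparing (8) and (9) proves the first assertion for large $m$. By Theorem 1, $V_d\ge\gamma_dV_d^{\rm lin}$ on every network. In particular, $V_d>0$ on these networks, and the supremum equals $1/\gamma_d$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. Yemini, R. Saha, E. Ozfatura, D. Gündüz, and A. J. Goldsmith, "Robust federated learning with connectivity failures: A semi-decentralized framework with collaborative relaying," arXiv:2202.11850, 2022.

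[3] R. Saha, M. Yemini, E. Ozfatura, D. Gündüz, and A. Goldsmith, "ColRel: Collaborative relaying for federated learning over intermittently connected networks," *NeurIPS Workshop on Federated Learning*, 2022.

[4] R. Saha, M. Seif, M. Yemini, A. J. Goldsmith, and H. V. Poor, "Collaborative mean estimation over intermittently connected networks with peer-to-peer privacy," arXiv:2303.00035, 2023.

[5] R. Saha, M. Seif, M. Yemini, A. J. Goldsmith, and H. V. Poor, "Privacy preserving semi-decentralized mean estimation over intermittently-connected networks," arXiv:2406.03766, 2024.

[6] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," arXiv:2006.09638, 2020.

[7] H. Song and W. Choi, "Communication-efficient approximate gradient coding for distributed learning in heterogeneous systems," arXiv:2605.15890, 2026.

[8] J. Y. Chen, G. Valiant, and P. Valiant, "Worst-case analysis for randomly collected data," *NeurIPS*, 2020.

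[9] J. Brown-Cohen, "Faster algorithms and constant lower bounds for the worst-case expected error," *NeurIPS*, 2021.

[10] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[11] A. Gattami, B. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[12] R. E. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, vol. 19, 1974.

[13] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[14] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," *ICALP*, 2010.

[15] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, 1994.

[16] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, 2007.

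[17] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, vol. 13, 2017.
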